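\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\Var{{\bf Var}}
\def\Cov{{\bf Cov}}
\def\one{{\bf 1}}
\def\ff{\mathcal F}
\def\ii{\mathcal I}
\def\jj{\mathcal J}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{The Conditional Empirical Entropy of a Chain of Infinite Order:\\ Fluctuations at All Block Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find all diverging block lengths $k$ for which the conditional empirical entropy of a sample of size $n$ is asymptotically normal. The source is any finite-alphabet chain with exponential loss of memory, at an arbitrary rate, other than the uniform i.i.d.\ sequence. Normality about the mean holds if and only if $2\log n-k\rho\to+\infty$, where $\rho$ is the R\'enyi entropy rate of order two. At the boundary the fluctuations are Poisson. We compute the variance up to and through a critical window around $k=\log n/h$, where $h$ is the entropy, and show that there it has order $\log n/n$ instead of $1/n$. We also find the exact order of the sampling bias, which gives a sharp upper limit on $k$ for centering at $h$. These results contain the central limit theorem of Gabrielli, Galves and Guiol (2003).
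\end{abstract}

\section{Introduction}

How long can the blocks used to estimate an entropy be, if the estimate is to have Gaussian fluctuations? We answer this question for the conditional empirical entropy $\hat h_{k,n}$. This is the entropy of a symbol given the $k$ preceding ones, computed from the frequencies in a sample of size $n$.

The sample comes from a chain of infinite order on a finite alphabet $A$, that is, a stationary process whose transition probabilities may involve the whole past. The influence of the symbols lying more than $m$ steps back is supposed to be $O(e^{-cm})$.

Gabrielli, Galves and Guiol (2003) proved that $\sqrt n(\hat h_{k,n}-h)$ is asymptotically normal, where $h$ is the entropy of the chain. They required $c>\log|A|$ and
\begin{equation}\label{old}
\frac1{2c}<\liminf\frac k{\log n}\le\limsup\frac k{\log n}<\frac1{2\log|A|}.
\end{equation}
In this range there are fewer than $\sqrt n$ possible blocks, and the estimator is a Birkhoff sum up to an error that is negligible in $L^1$.

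We prove three results, for every $c>0$. The first is a necessary and sufficient condition for asymptotic normality about the mean. It allows $k$ to reach $2\log n/\rho$, where $\rho$ is the R\'enyi entropy rate of order two. This is at least four times the upper limit in (\ref{old}). The second shows that the variance undergoes a transition near $k=\log n/h$, and gives its profile. The third determines when the mean can be replaced by $h$. It halves the lower limit in (\ref{old}) and replaces the upper one by the optimal constant.

The normal limit for blocks of fixed length goes back to Basharin (1959) and Iosifescu (1965). The scale $\log n/h$ appears in the consistency theorem of Ornstein and Weiss (1990). For growing blocks, Chazottes and Gabrielli (2005) obtained large deviations, and Chazottes and Maldonado (2011) obtained concentration inequalities when $k<\log n/(2\log|A|)$. Santana and Ferreira (2026) prove concentration for discontinuous kernels. On large alphabets, Paninski (2003) studied the bias and normality of the plug-in entropy of independent samples, and Han et al.\ (2018) bounded the error for Markov chains. We know of no central limit theorem for $\hat h_{k,n}$, for chains of infinite order, outside (\ref{old}).

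Our results also have relatives in the theory of word counts. Mikhailov (1989) studied normal limits for decomposable statistics of overlapping words. Poisson limits for long repeats are due to Zubkov and Mikhailov (1974) for independent symbols, and to Mikhailov and Shoitov (2015) for Markov chains. Collet, Giardin\`a and Redig (2009) showed that $2\log n/\rho$ is the length of the longest repeat under a Gibbs measure. A passage from normal to Poisson laws occurs for the profile of a trie built on independent strings (Park et al.\ 2009). Gaither and Ward (2016) analysed the variance of the profile of a suffix tree over a memoryless source.

Our strategy is to write the estimator as a function of independent blocks and to bound its second differences, in the spirit of Chatterjee (2008). This gives a normal approximation which is useful as long as the sample contains many repeats. With few repeats we use the Chen--Stein method. For the variance we linearize the estimator. In the critical window it behaves like $h$ times the fraction of positions whose context has probability at least $1/n$. These positions come in long runs, and this produces the extra logarithm.

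Section 2 contains the statements. The normal approximation is proved in Section 3 and the variance formula in Section 4. Section 5 establishes the criterion for normality, and Section 6 deals with the bias.

\section{Definitions and main results}

Let $X=(X_i)_{i\in\mathbb Z}$ be a stationary process on a finite alphabet $A$ with $|A|\ge2$. We write $X_i^j=(X_i,\dots,X_j)$, and $\nu(u)=\P(X_1^{|u|}=u)$ for a word $u$. As in \cite{GGG}, we assume throughout the following conditions.
\begin{itemize}
\item[(A)] Every word has positive probability.
\item[(B)] For every past $x=x_{-\infty}^{-1}$ and every $a\in A$, the conditional probabilities $\nu(a|x_{-m}^{-1})$ converge to a limit $\nu(a|x)$.
\item[(C)] The numbers
\[
\gamma_m=\sup\Big\{\Big|\frac{\nu(a|x)}{\nu(a|y)}-1\Big|:\ a\in A,\ x_{-m}^{-1}=y_{-m}^{-1}\Big\}
\]
satisfy $\gamma_m\le Me^{-cm}$ for some $c>0$ and all $m\ge0$.
\end{itemize}
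It follows that $\eps=\inf\nu(a|x)$ is positive. The letters $M$ and $\delta$ denote positive constants, independent of $n$ and $k$, whose values may change from line to line. We write $a\asymp b$ for $b/M\le a\le Mb$, and $\Phi$ for the standard normal distribution function.

The \emph{context} at time $i$ is $W_i=X_{i-k}^{i-1}$ and the \emph{window} is $W_i^+=X_{i-k}^i$. Put
\[
\phi_i=-\log\nu(X_i|X_{-\infty}^{i-1}),\qquad \phi_{k,i}=-\log\nu(X_i|W_i),
\]
\[
h=\E\phi_0,\qquad h_k=\E\phi_{k,0},\qquad \sigma^2=\sum_{d\in\mathbb Z}\Cov(\phi_0,\phi_d).
\]
The variance $\sigma^2$ vanishes only for the uniform i.i.d.\ sequence \cite{GGG}. Let
\[
\tau(s)=\lim_{k\to\infty}\frac1k\log\sum_{w\in A^k}\nu(w)^s,\qquad \rho=-\tau(2),\qquad Z_k=\sum_{w\in A^k}\nu(w)^2 .
\]
By Jensen's inequality, $|\log(1-\eps)|\le\rho\le h\le\log|A|$.

For $u\in A^k$, let $N(u)$ be the number of $i\in[1,n]$ with $W_i=u$. For $u\in A^{k+1}$ define it in the same way with $W_i^+$. Its mean is $\lambda_u=n\nu(u)$. With $\psi(x)=x\log x$, the conditional empirical entropy is
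\[
\hat h_{k,n}=\frac Fn,\qquad F=\sum_{w\in A^k}\psi(N(w))-\sum_{u\in A^{k+1}}\psi(N(u)).
\]
This is the estimator of \cite{GGG} for the sample $X_{1-k}^n$. Counting windows rather than symbols makes no difference to the limit theorems. All limits are taken as $n\to\infty$, with $k=k(n)$.

The statements involve the quantities
\[
B=\sum_{w\in A^k}\min(\lambda_w,\lambda_w^2),\qquad K=\sum_{w\in A^k}\min(1,\lambda_w),\qquad \Lambda=\binom n2(Z_k-Z_{k+1}).
\]
Roughly, $B$ counts the positions whose context is repeated and $K$ counts the distinct contexts. We shall see that $\Lambda\asymp n^2e^{-k\rho}$.

\begin{theorem}\label{main}
Suppose that $\sigma^2>0$ and $k\to\infty$.

$\bullet$ If $2\log n-k\rho\to+\infty$, then $\Var\,\hat h_{k,n}=n^{-2}B(\log n)^{O(1)}$ and
\[
\frac{\hat h_{k,n}-\E\hat h_{k,n}}{\sqrt{\Var\,\hat h_{k,n}}}\stackrel{\mathcal D}{\to}\mathcal N(0,1).
\]

$\bullet$ Otherwise, no choice of deterministic centering and scaling makes $\hat h_{k,n}$ converge in distribution to $\mathcal N(0,1)$.

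$\bullet$ In all cases, the total variation distance between the law of $n\hat h_{k,n}/(2\log2)$ and the Poisson law of mean $\Lambda$ is at most $Mn^{-\delta}(1+\Lambda)^2$.
\end{theorem}

To describe the variance, put
\[
t=\frac{\log n-kh}{\sigma\sqrt k},\qquad v(t)=\frac1\pi\int_0^1\sqrt{\frac{1-s}{1+s}}\;e^{-t^2/(1+s)}\,ds .
\]
The function $v$ is positive, and Laplace's method gives
\begin{equation}\label{vasym}
v(t)\sim\frac4{\sqrt{2\pi}}\,|t|^{-3}e^{-t^2/2}\qquad(|t|\to\infty).
\end{equation}

\begin{theorem}\label{variance}
Suppose that $\sigma^2>0$, $k\to\infty$ and $t\ge-C\sqrt{\log k}$ for some constant $C$. Then
\[
n\,\Var\,\hat h_{k,n}\sim\sigma^2\Phi(t)+h^2k\,v(t).
\]
\end{theorem}

\noindent{\bf Remarks.} {\it Let $k\le\log n/h$. By (\ref{vasym}) and the two theorems, $\sqrt n(\hat h_{k,n}-\E\hat h_{k,n})$ converges to $\mathcal N(0,\sigma^2)$ if and only if
\[
t^2-2\log k+3\log\log k\to+\infty .
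\]
This covers every diverging $k\le(1-\delta)\log n/h$. If the displayed expression tends to a real number $x$, the limit is $\mathcal N(0,\sigma^2+h^2e^{-x/2}/\sqrt\pi)$.

If $t$ tends to a real number $t_0$, of either sign, then
\[
\sqrt{\frac n{\log n}}\,\big(\hat h_{k,n}-\E\hat h_{k,n}\big)\stackrel{\mathcal D}{\to}\mathcal N\big(0,h\,v(t_0)\big).
\]
For longer blocks than those of Theorem \ref{variance}, Theorem \ref{main} determines the variance only up to powers of $\log n$.}

\begin{theorem}\label{bias}
For all $n$ and all $k$ larger than a constant,
\[
h_k-\E\hat h_{k,n}\asymp K/n\qquad\mbox{and}\qquad 0\le h_k-h\le\gamma_k^2 .
\]
Suppose that $k\to\infty$ and $\sqrt n(h_k-h)\to0$.

$\bullet$ If $\sigma^2>0$, then $\sqrt n(\hat h_{k,n}-h)\stackrel{\mathcal D}{\to}\mathcal N(0,\sigma^2)$ if and only if $K=o(\sqrt n)$.

$\bullet$ If $\sigma^2=0$ and $K=o(\sqrt n)$, then $\sqrt n(\hat h_{k,n}-h)\to0$ in probability.

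\noindent The conditions $\sqrt n(h_k-h)\to0$ and $K=o(\sqrt n)$ both hold when
\begin{equation}\label{new}
\frac1{4c}<\liminf\frac k{\log n}\le\limsup\frac k{\log n}<\theta^*:=\max_{0\le s\le1/2}\frac{1/2-s}{\tau(s)} .
\end{equation}
The second one fails if $k/\log n\to\theta>\theta^*$.
\end{theorem}

\noindent{\bf Remark.} {\it Taking $s=0$ gives $\theta^*\ge1/(2\log|A|)$. So (\ref{new}) contains (\ref{old}), and it is non-empty whenever $c>\frac12\log|A|$. Strongly biased coins show that $\theta^*$ can be arbitrarily large on a fixed alphabet.}

\bigskip

The main tool is the following normal approximation. Put $V=\Var\,F$ and $C_0=3/|\log(1-\eps)|$.

\begin{theorem}\label{normal}
If $k\le C_0\log n$ and $n$ is large, then
\[
V\le M(\log n)^5(1+B),\qquad \E(F-\E F)^4\le M(\log n)^{16}(1+B)^2,
\]
and
\[
\sup_x\big|\P(F-\E F\le x\sqrt V)-\Phi(x)\big|\le M\Big(\frac{(\log n)^{16}(1+B)}{V^2}\Big)^{1/5}.
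\]
\end{theorem}

\section{Proof of Theorem \ref{normal}}

We begin with some standard properties of the chain. Since $\sum\gamma_m<\infty$,
\begin{equation}\label{dist}
\P(X_1^{|u|}=u\,|\,X_{-\infty}^0)\asymp\nu(u),\qquad \Big|\log\nu(X_1^j)+\sum_{i=1}^j\phi_i\Big|\le M .
\end{equation}
In particular $\nu(uu')\asymp\nu(u)\nu(u')$. By sub- and supermultiplicativity, $\sum_{w\in A^k}\nu(w)^s\asymp e^{k\tau(s)}$ for $0\le s\le2$. Also $\eps Z_k\le Z_k-Z_{k+1}\le Z_k$, so $\Lambda\asymp n^2Z_k\asymp n^2e^{-k\rho}$.

The law of $X$ is the Gibbs measure of a H\"older potential. Hence \cite{Bow,PP}, for $d\ge0$ and events $E\in\sigma(X_{-\infty}^0)$, $E'\in\sigma(X_{d+1}^\infty)$,
\begin{equation}\label{mix}
|\P(E\cap E')-\P(E)\P(E')|\le Me^{-\delta d}\,\P(E)\P(E').
\end{equation}
The sums $\Sigma_j=\sum_{i=1}^j(\phi_i-h)$ satisfy
\begin{equation}\label{birk}
\Sigma_j/\sqrt j\stackrel{\mathcal D}{\to}\mathcal N(0,\sigma^2),\qquad \E\Sigma_j^2=\sigma^2j+O(1),\qquad \|\Sigma_j\|_p\le M_p\sqrt j\quad(p<\infty).
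\end{equation}
The last bound follows from the Gaussian tail bound in \cite[Corollary 3.3]{CM}.

Let $\nu_*=\max_{w\in A^k}\nu(w)$. On the event $W_0=W_d$, with $d\ge1$, the word $W_d$ is determined by the symbols that precede it. Therefore
\begin{equation}\label{repeat}
\P(W_0=W_d)\le\min\{(1-\eps)^k,\ M\nu_*\}.
\end{equation}
If no context is repeated, then $F=0$. Consequently,
\begin{equation}\label{long}
k>C_0\log n\quad\Longrightarrow\quad \P(F\ne0)\le1/n\ \mbox{ and }\ \Lambda\le1/n .
\end{equation}
Until Section 6 we assume that $k\le C_0\log n$ and that $n$ is large.

By Comets, Fern\'andez and Ferrari \cite{CFF}, $X$ can be constructed from an i.i.d.\ sequence $(U_i)$ so that, for each $j$, the symbol $X_i$ agrees with a fixed function of $U_{i-j}^i$ with probability at least $1-Me^{-\delta j}$. Take $\ell=\lceil C_1\log n\rceil$, with $C_1>C_0$ large, and $j=\ell-k$. We obtain a stationary \emph{truncated chain} whose window at time $i$ is a function of $U_{i-\ell}^i$. It differs from $X$ somewhere in $[1-k,n]$ with probability at most $n^{-100}\eps^{k+1}$.

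This probability is at most $n^{-100}\nu(u)$ for every word $u$ of length at most $k+1$. For a statistic bounded by $n^2$, the truncation changes the first four moments by $O(n^{-90})$. Such errors are negligible in all our estimates. (The last bound of Theorem \ref{normal} is trivial if $V\le1$.) Arguments that use independence are made for the truncated chain, without change of notation. The symbols $\nu$ and $\lambda_u$ always refer to the original chain.

Let $m=\lceil n/\ell\rceil$. For $0\le j\le m$, define the independent blocks $Y_j=(U_i:(j-1)\ell<i\le j\ell)$. The windows that depend on $Y_j$ have their indices in
\[
\ii_j=\{i\in[1,n]:(j-1)\ell<i\le(j+1)\ell\}.
\]
Each index belongs to exactly two of these sets. A superscript $(j)$ means that $Y_j$ has been replaced by an independent copy $Y_j'$, and $\nabla_jF=F-F^{(j)}$. We will use the Efron--Stein inequality in two forms. For a function $R$ of the blocks, $\Var\,R\le\frac12\sum_j\E(\nabla_jR)^2$. Also $\Var\,R\le\sum_j\E(R-R_j)^2$ whenever each $R_j$ does not depend on $Y_j$.

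Put $\Delta(x)=\psi(x+1)-\psi(x)$. Then $\Delta(0)=0$ and, for integers $x\ge0$,
\begin{equation}\label{Delta}
\frac1{x+1}\le\Delta(x+1)-\Delta(x)\le\frac2{x+1},\qquad 0\le1+\log(x+1)-\Delta(x)\le\frac1{x+1}.
\end{equation}
Adding a window $wa$ to a collection of windows with counts $N^0$ increases $F$ by
\begin{equation}\label{add}
\Delta(N^0(w))-\Delta(N^0(wa))\ge0 .
\end{equation}
For $\jj\subset[1,n]$, let $\Gamma(\jj)$ be the amount by which $F$ decreases when the windows indexed by $\jj$ are deleted.

\begin{lemma}\label{first}
If $|\jj|\le3\ell$, then $0\le\Gamma(\jj)\le M\ell^2$ and $\P(\Gamma(\jj)\ne0)\le M\ell^2(1+B)/n$.
\end{lemma}

\begin{proof}
Each increment (\ref{add}) is at most $1+\log n$, and it vanishes if the context is not repeated. So it suffices to show that $\P(N(W_i)\ge2)\le M\ell(1+B)/n$.

By independence, a repeat at distance more than $\ell$ has probability at most $M\sum_w\nu(w)\min(1,\lambda_w)=MB/n$. For $k\le d\le\ell$, (\ref{dist}) gives $\P(W_0=W_d)\le MZ_k\le MB/n$.

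For $d<k$, the event $W_0=W_d=w$ forces $w$ to have period $d$. Then $w$ is determined by its last $d$ letters $u$, and the event has probability at most $M\nu(w)\nu(u)$. Since $\lambda_w\nu(u)\le\min(\lambda_w,\lambda_w^2)+\nu(u)$, summation over $u$ gives $\P(W_0=W_d)\le M(B+1)/n$.
\end{proof}

Let $n_j(u)$ be the contribution of the indices in $\ii_j$ to $N(u)$, and put $\bar n_j(u)=n_j(u)+n_j(u)^{(j)}$.

\begin{lemma}\label{counts}
There is an event $\mathcal G$, of probability at least $1-n^{-100}$, on which every $u\in A^k\cup A^{k+1}$ satisfies
\[
\frac{1+\lambda_u}{M\ell^2}\le1+N(u)\le1+\sum_j\bar n_j(u)\le M\ell^2(1+\lambda_u).
\]
\end{lemma}

\begin{proof}
Split $2N(u)=\sum_jn_j(u)$ and $\sum_j\bar n_j(u)$ according to $j$ modulo $3$. Each part $S$ is a sum of independent variables with values in $[0,4\ell]$. Bernstein's inequality gives $\P(|S-\E S|>\frac12\E S+x)\le2e^{-x/(M\ell)}$. Take for $x$ a large multiple of $\ell^2$, and sum over the words, whose number is polynomial in $n$.
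\end{proof}

\begin{lemma}\label{second}
The variables $T_l=\sum_{j\ge l+3}|\nabla_j\nabla_lF|$ satisfy $\E T_l^2\le M\ell^{13}(1+B)/n$.
\end{lemma}

\begin{proof}
By (\ref{Delta}), for integers $x,y,z\ge0$,
\[
0\le\psi(x+y+z)-\psi(x+y)-\psi(x+z)+\psi(x)\le\frac{2yz}{x+1}.
\]
Apply this to each word, with $x$ its count outside $\ii_l\cup\ii_j$, and with $y,z$ its original or resampled counts in $\ii_l$ and $\ii_j$. Since $1+N(u)\le(1+4\ell)(1+x)$, we obtain
\[
T_l\le M\ell\sum_{u\in A^k\cup A^{k+1}}\frac{\bar n_l(u)}{1+N(u)}\sum_{j\ge l+3}\bar n_j(u).
\]
This is at most $M\ell^6$ on $\mathcal G$, and always at most $Mn\ell^2$. It vanishes unless some $w\in A^k$ has both $\bar n_l(w)\ge1$ and $\sum_{j\ge l+3}\bar n_j(w)\ge1$. These two events are independent, so
\[
\P(T_l\ne0)\le M\ell\sum_w\nu(w)\min(1,\lambda_w)=M\ell B/n .\qedhere
\]
\end{proof}

Let $\ff_j=\sigma(Y_0,\dots,Y_j)$, with $\ff_{-1}$ trivial, and put
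\[
D_j=\E[F|\ff_j]-\E[F|\ff_{j-1}],\qquad Q=\sum_jD_j^2 .
\]
The variable $F-\Gamma(\ii_j)$ does not depend on $Y_j$, so $F$ can be replaced by $\Gamma(\ii_j)$ in the definition of $D_j$. Lemma \ref{first} gives $|D_j|\le M\ell^2$ and $\E D_j^2\le M\ell^6(1+B)/n$. Hence
\[
V=\E Q\le M\ell^5(1+B),\qquad \sum_j\E D_j^4\le M\ell^9(1+B).
\]

We next bound $\Var\,Q$. We have $|\nabla_lQ|\le M\ell^2\sum_{j\ge l}|\nabla_lD_j|$. For $l\le j\le l+2$ we use $\|\nabla_lD_j\|_2\le2\|D_j\|_2$. For $j\ge l+3$,
\[
\nabla_lD_j=\E[\nabla_j\nabla_lF\,|\,\ff_j\vee\sigma(Y_l')].
\]
The dual form of Doob's inequality states that $\|\sum_j\E[\xi_j|\mathcal A_j]\|_2\le2\|\sum_j\xi_j\|_2$ for any filtration $(\mathcal A_j)$ and any nonnegative variables $\xi_j$. Thus $\|\sum_{j\ge l+3}|\nabla_lD_j|\,\|_2\le2\|T_l\|_2$. Lemma \ref{second} and the Efron--Stein inequality now give
\[
\Var\,Q\le M\ell^{16}(1+B).
\]

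The fourth moment bound follows from Burkholder's inequality, $\E(F-\E F)^4\le M\E Q^2$. Finally, the martingale inequality of Heyde and Brown \cite{HB} bounds the Kolmogorov distance in Theorem \ref{normal} by a universal constant times
\[
\Big(V^{-2}\Big[\sum_j\E D_j^4+\Var\,Q\Big]\Big)^{1/5}.
\]
Inserting the two estimates above proves the theorem. \qed

\section{Proof of Theorem \ref{variance}}

The hypothesis on $t$ implies $k\le C_0\log n$ for large $n$. We first record three consequences of (\ref{mix}). If $f_0$ is a function of $j$ consecutive symbols and the $f_i$ are its shifts, then
\begin{equation}\label{cov}
\Var\sum_{i=1}^nf_i\le Mnj\,\E f_0^2 .
\end{equation}
Apply this to each term of $\phi_i-\phi_{k,i}=\sum_{j\ge k}(\phi_{j+1,i}-\phi_{j,i})$, the $j$th of which is $O(e^{-cj})$. We get
\begin{equation}\label{phik}
\Var\sum_{i=1}^n(\phi_i-\phi_{k,i})\le Mnke^{-2ck}=o(n).
\end{equation}
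Also, two occurrences of $u$ at distance $d<|u|$ have probability at most $\nu(u)(1-\eps)^d$. Together with (\ref{mix}) this gives
\begin{equation}\label{varN}
\Var\,N(u)\le M\lambda_u .
\end{equation}

Define
\[
I_i=-\log\nu(W_i),\qquad b_u=(1+\log\lambda_u)_+,\qquad L=\sum_{i=1}^n\big(b_{W_i}-b_{W_i^+}\big).
\]

\begin{lemma}\label{linear}
We have $\Var(F-L)\le Mn\ell\,\E e^{-|I_0-\log n|}+Mn^{1-\delta}$.
\end{lemma}

\begin{proof}
The variable $F-L$ is the difference of two sums $R=\sum_u[\psi(N(u))-b_uN(u)]$, one over $A^k$ and one over $A^{k+1}$. We treat them together, writing $u_i$ for $W_i$ or $W_i^+$.

Delete the windows of $\ii_j$ one at a time. Deleting window $i$ decreases $R$ by $\Delta(N(u_i)-1-s)-b_{u_i}$, where $s<2\ell$ is the number of copies of $u_i$ already deleted. By (\ref{Delta}), replacing $s$ by $0$ costs at most
\[
\frac{2s}{N(u_i)-s}\le\frac{2s(s+1)}{N(u_i)}\le\frac{M\ell^2\chi_i}{N(u_i)},
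\]
where $\chi_i$ indicates that $u_i$ is repeated within distance $2\ell$. The Efron--Stein and Cauchy--Schwarz inequalities yield
\begin{equation}\label{ES}
\Var\,R\le M\ell\sum_u\E\big[N(u)(\Delta(N(u)-1)-b_u)^2\big]+M\ell^5\,\E\sum_i\frac{\chi_i}{N(u_i)^2}.
\end{equation}
By (\ref{repeat}), the last expectation is at most $\min\{|A|^{k+1},Mn\ell(1-\eps)^k\}\le Mn^{1-\delta}$.

Consider a term of the first sum, and drop $u$ from the notation. Suppose first that $\lambda\ge1$. For $N\ge1$ we have $|\Delta(N-1)-b|\le|\log(N/\lambda)|+1/N$. Since $x\log^2x\le(x-1)^2$, the term is at most $2\Var\,N/\lambda+2\le M$.

Suppose now that $\lambda<1$. Then $b\le\lambda$ and $\Delta(N-1)^2\le M(N-1)$, so the term is at most $M\lambda^3+M\E[N(N-1)]$. Pairs of non-overlapping occurrences contribute at most $M\lambda^2$. Overlapping pairs contribute at most $Mnk(1-\eps)^k$ for all words together. This is at most $Mn^{1-\delta}$, because a word with $\lambda<1$ exists only if $\eps^{k+1}<1/n$.

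It remains to observe that $\sum_u\min(1,\lambda_u^2)\asymp n\E e^{-|I_0-\log n|}$, for both word lengths.
\end{proof}

If $\eps^{k+1}\ge n^{-1/2}$, then every $\lambda_u$ is at least $\sqrt n$. In that case $L=\sum\phi_{k,i}$ and $\Var(F-L)=o(n)$, so $V\sim n\sigma^2$. Moreover $t\ge h\sqrt k/\sigma$, so this is the assertion of the theorem. Passing to subsequences, we may therefore assume that $\ell\le Mk$.

Put $r=\lfloor k^{2/5}\rfloor$. By (\ref{dist}), there is a constant $M_1\ge1$ such that $|I_i-I_{i-s}|\le M_1r$ for $0\le s\le r$. Let
\[
\zeta_i=\begin{cases}\one(I_i>\log n)&\mbox{if }t\ge0,\\ \one(I_i\le\log n)&\mbox{if }t<0,\end{cases}
\qquad\alpha=\E\zeta_0,\qquad\beta=\P(|I_0-\log n|\le M_1r).
\]

\begin{lemma}\label{decomp}
We have $F=\sum_{i=1}^n(\phi_{k,i}-h\zeta_i)+\mathcal E$ if $t\ge0$, and $F=h\sum_{i=1}^n\zeta_i+\mathcal E$ if $t<0$, where
\[
\Var\,\mathcal E\le Mnk(\beta+\alpha/r+e^{-r})+Mn^{1-\delta}.
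\]
\end{lemma}

\begin{proof}
The $i$th term of $L$ is bounded, and it equals $\phi_{k,i}\one(I_i\le\log n)$ unless $|I_i-\log n|\le M$. By (\ref{cov}) and Lemma \ref{linear}, it suffices to bound the variance of $\sum_i(\phi_{k,i}-h)\zeta_i$.

Replace $\zeta_i$ in this sum by $r^{-1}\sum_{s=0}^{r-1}\zeta_{i-s}$. The two coincide unless $|I_i-\log n|\le M_1r$, so the change has variance at most $Mnk\beta$. Up to a boundary term $O(r)$, the new sum equals
\[
\sum_{i=1}^n\zeta_i\,\frac1r\sum_{s=0}^{r-1}(\phi_{k,i+s}-h).
\]
The inner sum is within $M$ of $-\log\nu(X_i^{i+r-1})-rh$, whereas $\zeta_i$ depends only on the symbols before time $i$. By (\ref{dist}) and (\ref{birk}), the $i$th term has second moment at most $M\alpha/r$. Now apply (\ref{cov}).
\end{proof}

To evaluate the variance of $\sum\zeta_i$ we need a Gaussian coupling. The next lemma does not involve $n$.

\begin{lemma}\label{gauss}
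Let $0\le d\le k$ and $p<\infty$. There is a coupling of $(I_0,I_d)$ with a Gaussian pair $(G_0,G_d)$, having standard marginals and correlation $1-d/k$, such that
\[
\P\big(|I_s-kh-\sigma\sqrt k\,G_s|>r\big)\le M_pk^{-p}\qquad(s=0,d).
\]
\end{lemma}

\begin{proof}
By (\ref{dist}), stationarity and Markov's inequality, it is enough to construct, for every $p\ge8$, a Brownian motion $\mathbb B$ with
\begin{equation}\label{BM}
\|\Sigma_j-\sigma\mathbb B(j)\|_p\le M_pk^{3/8}\qquad(j\le2k).
\end{equation}
Let $q=\lceil k^{2/3}\rceil$, $g=\lceil\log^2k\rceil$ and $J=\lceil2k/q\rceil$. For $1\le s\le J$, let $\xi_s$ be the variable $-\log\nu(X_{(s-1)q+1}^{sq-g})$ minus its mean. It is within $Mg$ of $\Sigma_{sq}-\Sigma_{(s-1)q}$. Hence $\|\xi_s\|_p\le M_p\sqrt q$ and $\|\xi_s\|_2=\sigma\sqrt q+O(g)$.

By (\ref{mix}), the $\xi_s$ can be coupled with independent copies so as to agree outside an event of probability $MJe^{-\delta g}$. As they are bounded by $Mk$, we may treat them as independent. Sakhanenko's theorem \cite{Sak} couples independent centered variables $\xi_s$ with independent centered Gaussian variables $\eta_s$ of the same variances, so that
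\[
\E\max_j\Big|\sum_{s\le j}(\xi_s-\eta_s)\Big|^p\le M_p\sum_s\E|\xi_s|^p .
\]
Rescale the $\eta_s$ to have variance $\sigma^2q$, which changes their partial sums by at most $M_pg\sqrt J$ in $L^p$. Then interpolate by Brownian bridges. An incomplete block costs $M_p\sqrt q$. The total error is at most $M_p(Jg+J^{1/p}\sqrt q)\le M_pk^{3/8}$, which is (\ref{BM}).
\end{proof}

Since $r/\sqrt k\le k^{-1/10}$, Lemma \ref{gauss} implies, for large $k$,
\begin{align}
|t|>10\sqrt{\log k}&\quad\Longrightarrow\quad\alpha+\beta\le Mk^{-50},\label{tail}\\
t\le10\sqrt{\log k}&\quad\Longrightarrow\quad\P(I_0>\log n)\ge k^{-51}.\label{tail2}
\end{align}
If $t>10\sqrt{\log k}$, then both $\sum\zeta_i$ and $\mathcal E$ have variance $o(n)$, and $kv(t)\to0$. The theorem then follows from (\ref{phik}) and (\ref{birk}).

There remains the case $|t|\le C\sqrt{\log k}$, where we may take $C\ge10$. Put $\omega=k^{-1/10}e^{-t^2/2}$. By (\ref{vasym}), $\omega=o(v(t))$. Lemma \ref{gauss}, with $p$ large, gives
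\[
\beta\le M\omega,\qquad\alpha=\Phi(-|t|)+O(\omega),\qquad\Cov(\zeta_0,\zeta_d)=\kappa(1-d/k)+O(\omega)\quad(0\le d\le k).
\]
Here $\kappa(x)$ is the covariance of $\one(G>t)$ and $\one(G'>t)$ for a standard Gaussian pair with correlation $x$. Its derivative in $x$ is the density of the pair at $(t,t)$ (Plackett's identity), so
\[
\kappa(x)=\int_0^x\frac{e^{-t^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds,\qquad 2\int_0^1\kappa(x)\,dx=v(t).
\]
The function $\kappa$ is increasing and bounded by $e^{-t^2/2}$. By (\ref{mix}), the covariances at lags $d>k$ have sum $O(\alpha^2)$. Comparing a Riemann sum with the integral, and using Lemma \ref{decomp}, we find
\begin{equation}\label{varzeta}
\Var\sum_{i=1}^n\zeta_i=nk\big(v(t)+O(\omega)\big),\qquad\Var\,\mathcal E\le Mnk\omega .
\end{equation}
Since $\Phi(-|t|)=o(kv(t))$, this proves the theorem for $t<0$.

For $t\ge0$ we must also bound the covariance of $\sum\zeta_i$ and $\sum\phi_{k,j}$. Fix $i$. By H\"older's inequality and (\ref{birk}) with $p=4$, the indices with $|j-i|\le2k$ contribute at most $M\alpha^{3/4}\sqrt k$. By (\ref{mix}), the others contribute at most $M\alpha$. So the covariance is $O(n\alpha^{3/4}\sqrt k)$.

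This is $o(n(1+kv(t)))$. Indeed, if $t\le(\log k)^{1/4}$, then $kv(t)=k^{1-o(1)}$. Otherwise $\alpha^{3/4}=o(\sqrt{v(t)})$, and $\sqrt{kv(t)}\le1+kv(t)$. With (\ref{phik}) and (\ref{varzeta}) we obtain $V\sim n(\sigma^2+h^2kv(t))$. Using $\Phi(-|t|)=o(kv(t))$ once more gives the stated form. \qed

\section{Proof of Theorem \ref{main}}

Consider the probability measure $\mu(w)=\nu(w)^2/Z_k$ on $A^k$. By (\ref{dist}), changing one letter of $w$ changes $\mu(w)$ by a bounded factor. Hence, under $\mu$, the conditional probability of any letter given the preceding ones is at most $1-\delta$. In particular,
\begin{equation}\label{max}
\nu_*^2\le e^{-\delta k}Z_k .
\end{equation}

We start with the third statement of the theorem.

\begin{lemma}\label{poisson}
The total variation distance between the law of $F/(2\log2)$ and the Poisson law of mean $\Lambda$ is at most $Mn^{-\delta}(1+\Lambda)^2$.
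\end{lemma}

\begin{proof}
By (\ref{long}) we may assume $k\le C_0\log n$. We may also assume $\Lambda\le n$, and then $Z_k\ge|A|^{-k}$ gives $k\ge\delta\log n$. So (\ref{max}) yields
\begin{equation}\label{small}
n\nu_*\le Mn^{-\delta}\Lambda^{1/2}.
\end{equation}
For $1\le i<j\le n$ with $j-i>4\ell$, let $J_{ij}=\one(W_i=W_j,\ X_i\ne X_j)$. The sum $S$ of these indicators has mean $\Lambda(1+O(\ell/n))$. We have $F=(2\log2)S$, unless some context is repeated within distance $4\ell$ or occurs three times. By (\ref{repeat}) and independence, this exception has probability at most $M(n\ell\nu_*+n^3\nu_*Z_k)$.

Call $(i',j')$ a neighbour of $(i,j)$ if $i'$ or $j'$ is within distance $\ell$ of $\{i,j\}$. Each indicator is independent of the family of its non-neighbours. By the Chen--Stein theorem \cite[Theorem 1]{AGG}, the distance between the law of $S$ and the Poisson law of mean $\E S$ is then at most $2(\beta_1+\beta_2)$. Here $\beta_1$ is the sum of $\E J_{ij}\,\E J_{i'j'}$ over neighbouring pairs, and $\beta_2$ is the sum of $\E[J_{ij}J_{i'j'}]$ over distinct neighbouring pairs.

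Since $Z_k\le\nu_*$, we have $\beta_1\le Mn^3\ell Z_k\nu_*$. The same bound holds for the part of $\beta_2$ in which only one of $i',j'$ is within $\ell$ of $\{i,j\}$. Indeed, the window at the other index is then independent of the remaining three.

The rest of $\beta_2$ consists of at most $Mn^2\ell^2$ terms, with $i'=i+d$, $j'=j+d'$, $|d|,|d'|\le\ell$ and $(d,d')\ne(0,0)$. The windows at $i,i'$ are independent of those at $j,j'$. We show that each term is at most $Mn^{-\delta}Z_k$.

Suppose that $|d'|\ge k/4$. The context $W_{j'}$ occupies at least $k/4$ positions outside $W_j$. By (\ref{dist}),
\[
\P(W_j=w,\ W_{j'}=w')\le Mn^{-\delta}\nu(w).
\]
Multiply by $\P(W_i=w,\ W_{i'}=w')$ and sum over $w,w'$ to get the claim. The case $|d|\ge k/4$ is symmetric.

Suppose that $|d|,|d'|<k/4$. If $d=d'>0$, then $W_{i'}=W_{j'}$ forces $X_i=X_j$, and the term is zero. The case $d=d'<0$ is symmetric. If $d\ne d'$, the common context $w=W_i=W_j$ must satisfy $w_{s+d}=w_{s+d'}$ for $k/4<s\le3k/4$. So at least $k/2-1$ of its letters are determined by earlier ones. Such words have total $\mu$-measure at most $Me^{-\delta k}$, and the claim follows again.

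Altogether the error is at most $M\ell n\nu_*(1+\Lambda)+M\ell^2n^{-\delta}\Lambda$. We finish by using (\ref{small}).
\end{proof}

Suppose that $2\log n-k\rho$ does not tend to $+\infty$. Then $\Lambda$ is bounded along a subsequence, and there $\P(F=0)$ stays away from zero. An atom of non-vanishing mass rules out convergence to a continuous law, under any affine normalization. This is the second statement of the theorem.

For the first statement we need a lower bound on the variance beyond the critical window.

\begin{lemma}\label{lower}
If $\ell\le B\le n\ell^{-13}$, then $V\ge B/(M\ell^{14})$.
\end{lemma}

\begin{proof}
Fix $j$ with $m/2\le j\le m-3$, and put $\jj=\ii_j\cup\ii_{j+1}$ and $\Gamma=\Gamma(\jj)$. Then
\[
D_j+D_{j+1}=\E[\Gamma|\ff_{j+1}]-\E[\Gamma|\ff_{j-1}].
\]
We look for an event on which the first conditional expectation exceeds the second by $\ell^{-6}$.

The window at $i=(j+1)\ell$ is a function of $Y_j$ and $Y_{j+1}$, so it is independent of $\ff_{j-1}$. Let $\mathcal H\in\ff_{j+1}$ be the event that $W_{i'}=W_i$ and $X_{i'}\ne X_i$ for some $1\le i'\le n/4$. Fix two different letters for $X_i$ and $X_{i'}$, and use only those $i'$ that are multiples of $\ell+1$. Their windows are independent, so
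\begin{equation}\label{H}
\P(\mathcal H)\ge\frac1{M\ell}\sum_w\nu(w)\min(1,\lambda_w)=\frac B{M\ell n}.
\end{equation}

On $\mathcal H\cap\mathcal G$, write $W_i^+=wa$ and $W_{i'}^+=wa'$. Let $N^0$ denote the counts outside $\jj$. Restore the windows of $\jj$, starting with $i$. By (\ref{add}) and (\ref{Delta}),
\[
\Gamma\ge\Delta(N^0(w))-\Delta(N^0(wa))\ge\frac{N^0(wa')}{N(w)}\ge\frac{1+N(wa')}{M\ell N(w)}\ge\frac1{M\ell^5}.
\]
The third inequality uses $N^0(wa')\ge\max\{1,N(wa')-3\ell\}$. The last uses Lemma \ref{counts} and $\lambda_{wa'}\ge\eps\lambda_w$. Now $\P(\mathcal G|\ff_{j+1})\ge1/2$ outside an event of probability $2n^{-100}$. Outside that event, $\E[\Gamma|\ff_{j+1}]\ge2\ell^{-6}$ on $\mathcal H$.

Let $\mathcal B=\{\E[\Gamma|\ff_{j-1}]>\ell^{-6}\}$. By Lemma \ref{first} and Markov's inequality, $\P(\mathcal B)\le M\ell^{10}B/n$. To bound $\P(\mathcal H\cap\mathcal B)$, note that
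\[
\P(\mathcal H|\ff_{j-1})\le\frac{2B}n+2\sum_{i'\le n/4}\nu(W_{i'})\one(\lambda_{W_{i'}}<1).
\]
The terms of this sum are $\ell$-dependent and bounded by $1/n$, and the sum has mean at most $MB/n$. Its variance is therefore at most $M\ell B/n^2\le MB^2/n^2$. By the Cauchy--Schwarz inequality,
\[
\P(\mathcal H\cap\mathcal B)\le M\frac Bn\Big(\frac{\ell^{10}B}n\Big)^{1/2}\le M\ell^{-3/2}\frac Bn ,
\]
which is negligible compared with (\ref{H}).

Thus $\E D_j^2+\E D_{j+1}^2=\E(D_j+D_{j+1})^2\ge B/(M\ell^{13}n)$. Summing over $j$ gives the result.
\end{proof}

Assume now that $2\log n-k\rho\to+\infty$, so that $\Lambda\to\infty$ and $k\le C_0\log n$. By passing to subsequences, we may consider two cases separately.

\medskip
\noindent{\it Many repeats: $B\ge\ell^{200}$.} We claim that $V\ge B\ell^{-50}$. If $t\ge-10\sqrt{\log k}$, then Theorem \ref{variance} and (\ref{vasym}) give $V\ge nk^{-50}$, and the claim holds because $B\le n$. If $t<-10\sqrt{\log k}$, then $k\ge\log n/h$. By (\ref{tail}),
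\[
B/n=\E\min(1,ne^{-I_0})\le\alpha+\beta+e^{-r}\le Mk^{-50}\le\ell^{-13},
\]
so Lemma \ref{lower} applies and the claim holds again. Theorem \ref{normal} now gives $V=B(\log n)^{O(1)}$. It also bounds the Kolmogorov distance by $M(\ell^{116}/B)^{1/5}$, which tends to zero.

\medskip
\noindent{\it Few repeats: $B<\ell^{200}$.} We first check that $n\nu_*<1$. Otherwise $B\ge n\nu_*\ge n|A|^{-k}$. We would also have $\min(\lambda_w,\lambda_w^2)\ge(\nu(w)/\nu_*)^2$ for every $w$, and hence $B\ge e^{\delta k}$ by (\ref{max}). Together these give $B\ge n^\delta$, a contradiction.

Therefore $B=n^2Z_k\asymp\Lambda$. By Lemma \ref{poisson}, there is a Poisson variable $\Pi$ of mean $\Lambda$ such that $F=(2\log2)\Pi$ outside an event of probability $Mn^{-\delta}$. The medians of $F$ are then $O(\Lambda)$. By the moment bounds in Theorem \ref{normal}, first $\E F$ and then $\E F^4$ are bounded by powers of $\ell$. The Cauchy--Schwarz inequality gives
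\[
\E\big(F-(2\log2)\Pi\big)^2\to0 .
\]
Hence $\E F=(2\log2)\Lambda+o(1)$ and $V\sim(2\log2)^2\Lambda\asymp B$. Since $\Lambda\to\infty$, the central limit theorem for $\Pi$ transfers to $F$. All three statements of Theorem \ref{main} are proved. \qed

\section{Proof of Theorem \ref{bias}}

The difference $h_k-h$ is the mean relative entropy of $\nu(\cdot|X_{-\infty}^{-1})$ with respect to $\nu(\cdot|W_0)$. The ratio of these two laws is within $\gamma_k$ of $1$. Relative entropy is bounded by the chi-square divergence, so $0\le h_k-h\le\gamma_k^2$.

As in \cite{GGG}, we separate a Birkhoff sum from a relative entropy:
\begin{equation}\label{split}
F=\sum_{i=1}^n\phi_{k,i}-\sum_{w\in A^k}\mathcal D_w,\qquad
\mathcal D_w=\sum_aN(wa)\log\frac{N(wa)}{N(w)\nu(a|w)}\ge0 .
\end{equation}
The estimate $h_k-\E\hat h_{k,n}\asymp K/n$ then follows from the next lemma.

\begin{lemma}\label{Dw}
For all $k$ larger than a constant, all $n$ and all $w\in A^k$, we have $\E\mathcal D_w\asymp\min(1,\lambda_w)$.
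\end{lemma}

\begin{proof}
Write $N=N(w)$ and $\lambda=\lambda_w$. The function $e(x,y)=x\log(x/y)-x+y$ lies between $0$ and $(x-y)^2/y$, and
\[
\mathcal D_w=\sum_ae(N(wa),\lambda_{wa})-e(N,\lambda).
\]
So $\E\mathcal D_w\le M$ by (\ref{varN}). Also $\mathcal D_w\le N\log(1/\eps)$, so $\E\mathcal D_w\le M\lambda$.

For the lower bound, fix a letter $a$ and put
\[
\xi_i=\one(W_i=w)\big(\one(X_i=a)-\nu(a|w)\big),\qquad\Xi=\sum_{i=1}^n\xi_i .
\]
Then $|\Xi|\le N$, and Pinsker's inequality gives $\mathcal D_w\ge2\Xi^2/N$ when $N\ge1$. We have $\E\xi_0=0$ and $\E\xi_0^2\ge\eps^2\nu(w)$. For $1\le d\le k$, conditioning on the symbols before time $d$ gives $|\E\xi_0\xi_d|\le\gamma_k\nu(w)$. For $d>k$, (\ref{mix}) gives $|\E\xi_0\xi_d|\le Me^{-\delta(d-k)}\nu(w)^2$. Hence $\E\Xi^2\ge\eps^2\lambda/2$ for large $k$.

To control the denominator $N$, take $z=\eps/2$ and expand
\[
\E(1+z)^N=\sum_{S\subset[1,n]}z^{|S|}\,\P(W_i=w\mbox{ for all }i\in S).
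\]
Cut $S$ into clusters at the gaps of length at least $k$. By successive conditioning, the first point of a cluster contributes a factor at most $Mz\nu(w)$. A further point, after a gap $d<k$, contributes at most $z(1-\eps)^d$. These last weights have sum at most $1/2$. Therefore
\[
\E(1+z)^N\le\sum_{s\ge0}\binom ns\big(2Mz\nu(w)\big)^s\le e^{M\lambda}.
\]
For $T\ge1$ it follows that
\[
\E[N^2\one(N>T)]\le Me^{-\delta T}\,\E[(1+z)^N-1]\le M\lambda e^{M\lambda-\delta T}.
\]
If $T$ is a sufficiently large constant times $1+\lambda$, this is at most $\eps^2\lambda/4$. Then
\[
\E\mathcal D_w\ge\frac2T\,\E[\Xi^2\one(N\le T)]\ge\frac{\eps^2\lambda}{2T}\ge\frac{\min(1,\lambda)}M .\qedhere
\]
\end{proof}

Suppose from now on that $k\to\infty$ and $\sqrt n(h_k-h)\to0$. If $K=o(\sqrt n)$, then (\ref{split}), Lemma \ref{Dw} and (\ref{phik}) show that
\[
\sqrt n(\hat h_{k,n}-h)-\Sigma_n/\sqrt n\to0\quad\mbox{in }L^1 .
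\]
By (\ref{birk}), this gives the asserted limit both for $\sigma^2>0$ and for $\sigma^2=0$.

Conversely, suppose that $\sigma^2>0$ and $\sqrt n(\hat h_{k,n}-h)$ converges to $\mathcal N(0,\sigma^2)$. By (\ref{long}), $k\le C_0\log n$ for large $n$. Theorem \ref{normal} gives $V\le Mn\ell^5$. Tightness and Chebyshev's inequality then give $|\E\hat h_{k,n}-h|\le M\ell^3/\sqrt n$, and so $K\le M\ell^3\sqrt n$. It follows that
\[
\P(I_0>\log n)\le K/n\le n^{-1/3}.
\]
By (\ref{tail2}), $t>10\sqrt{\log k}$ for large $n$. Theorems \ref{main} and \ref{variance} now show that $\sqrt n(\hat h_{k,n}-\E\hat h_{k,n})$ also converges to $\mathcal N(0,\sigma^2)$. Hence $\sqrt n(\E\hat h_{k,n}-h)\to0$, which means that $K=o(\sqrt n)$.

It remains to discuss (\ref{new}). Its lower limit gives $\sqrt n\,\gamma_k^2\to0$. For $0\le s\le1$,
\[
K\le\sum_w\lambda_w^s\asymp n^se^{k\tau(s)},
\]
so its upper limit gives $K=o(\sqrt n)$.

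Finally let $k/\log n\to\theta>\theta^*$, and let $s$ minimize $s+\theta\tau(s)$ on $[0,1]$. The minimum exceeds $1/2$, by the definition of $\theta^*$ and because $\tau\ge0$ on $[0,1]$. The function $\tau$ is the pressure of a multiple of a H\"older potential, so it is differentiable \cite{PP}. Under the probability on $A^k$ proportional to $\nu(w)^s$, Chernoff's bound therefore gives $k^{-1}\log\nu(w)\to\tau'(s)$ in probability. Typical words for this probability have
\[
\lambda_w=n^{1+\theta\tau'(s)+o(1)} .
\]
The number $1+\theta\tau'(s)$ is zero if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. In each case $\min(1,\lambda_w)=\lambda_w^sn^{o(1)}$ for typical words. Thus $K=n^{s+\theta\tau(s)+o(1)}$, and $K/\sqrt n\to\infty$. \qed

\end{document}
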